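# The Spectral Norm of the Costs Determines the Regret of Budgeted Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with $N$ experts over $T$ rounds when the query costs and the per-round budget change with time. Let $A$ be the $T\times N$ matrix of square roots of the cost-to-budget ratios. Amin, Kale, Tesauro and Turaga bounded the regret by $O(\|A\|_F\sqrt{\log N})$. We determine the minimax regret of each individual cost schedule up to an absolute constant, provided no expert costs more than half the budget. For $T\ge N^2$ it is $\Theta(\|A\|+\sqrt{T\log N})$, with the spectral norm in place of the Frobenius norm. A trimmed spectral norm gives the answer at every horizon. If the costs are revealed online by an adaptive adversary, a further factor of $\log N$ is sufficient and sometimes necessary.

## 1 Introduction

The cost of consulting a model often depends on the occasion. Its running time varies with the input, and the machine that hosts it is busier at some hours than at others. Amin, Kale, Tesauro and Turaga [1] allow for this in their budgeted experts problem. Expert $h$ costs $c_{h,t}$ in round $t$, and the experts queried in that round must fit within a budget $B_t$. With $C_t=\sum_h c_{h,t}\ge B_t$, they prove a regret bound of $O(\sqrt{\sum_t (C_t/B_t)\log N})$. They also give a nearly matching lower bound for costs that never change.

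This bound depends only on the total cost in each round. We ask whether it matters *which experts are expensive at the same time*. Define
$$a_{t,h}=c_{h,t}/B_t,\qquad A_{t,h}=\sqrt{a_{t,h}},$$
and call $A$ the *schedule*. The bound of [1] is $O(\|A\|_F\sqrt{\log N})$. We show that the regret is governed instead by the largest singular value $\|A\|$. Fixed costs conceal the difference, because they give a matrix of rank one.

Short horizons require one correction. A learner can disregard each expert in $k$ rounds of its choice and lose at most $k$ in regret. We therefore define the *trimmed spectral norm*
$$\rho(A)=\min\{k+\|A'\| : A'\text{ is obtained from }A\text{ by zeroing at most }k\text{ entries per column}\}.$$

**Theorem 1** *Suppose that no expert ever costs more than half the budget. For every schedule $A$ known to the learner, the minimax expected regret is*
$$\Theta\Big(\min\Big\{T,\ \rho(A)+\sqrt{T\log N}\Big\}\Big),$$
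*with absolute constants. For $T\ge N^2$ this is $\Theta(\|A\|+\sqrt{T\log N})$. If the costs are chosen adaptively and revealed one round at a time, then regret $O(\mathbb E[\rho(A)]\log N+\sqrt{T\log N})$ is achievable, and the factor $\log N$ cannot be improved.*

The gain over the Frobenius bound can be polynomial. Section 8 gives two schedules with the same total cost in every round, and the same total cost for every expert, whose regrets are $\Theta(\sqrt{T\log N})$ and $\Theta(N^{1/4}\sqrt T)$. It also shows that the theorem fails if an expert may take the whole budget.

## 2 Related work

The closest work is [1]. Seldin et al. [12] earlier obtained $O(\sqrt{(N/M)T\log N})$ regret with $M$ unit-cost queries per round, and Kale [9] treated a bandit version. The paper [12] also studies time-dependent observation costs that are added to the loss, with no budget constraint. Avner et al. [4] showed the value of choosing queries separately from predictions.

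The algorithm of [1] packs the experts into $\alpha_t\ge C_t/B_t$ bins, which form a feedback graph. Applied to these graphs, the bound of Eldowa et al. [7] replaces $\log N$ by $1+\log(N/\bar\alpha)$, where $\bar\alpha$ is the average number of bins. Chen et al. [6] found the minimax regret for any fixed collection of bins. These bounds are all at least of order $\|A\|_F$. Kocák and Carpentier [10] characterized the regret of each fixed feedback graph at every horizon, up to logarithms. We know of no earlier characterization for cost schedules.

We use several known ideas. Lemma 1 is the classical Schur test. Lemma 2 adapts the rounding of Shmoys and Tardos [13], and Section 6 uses the exponential load-balancing potential of Aspnes et al. [2]. Our main potential is a relaxation in the spirit of [11], with optimistic scores as in EXP3.P [3]. Sampling promising candidates more often to save a logarithm goes back to median elimination [8]. The new step in the upper bound is to absorb estimation noise by changing the rates of future queries.

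## 3 Preliminaries

There are $N\ge2$ experts, and $a_{t,h}\in[0,1]$. The losses $\ell_t(h)\in[0,1]$ are fixed before play. In round $t$ the learner picks a set $S_t$ with $\sum_{h\in S_t}a_{t,h}\le1$ and an expert $h_t\in S_t$. It then pays $\ell_t(h_t)$ and sees the losses in $S_t$. Its expected regret is
$$\mathbb E\sum_t\ell_t(h_t)-\min_h\sum_t\ell_t(h).$$
Let $V(A)$ be the minimax value when $A$ is known. Logarithms are natural, and $\mathbb E_t$ denotes expectation given the history before the learner acts in round $t$.

Zeroing $k$ entries per column changes the norm by at most $\sqrt{kN}\le k+N/4$. Hence
$$\|A\|-N/4\le\rho(A)\le\min\{T,\|A\|\},$$
which gives the simplified formula for $T\ge N^2$.

A *plan* for $A$ is an array $y_{t,h}\in[0,\infty]$ such that $\sum_h a_{t,h}/y_{t,h}\le1$ for every $t$, with $0/0=0$. One should think of $1/y_{t,h}$ as a query rate, so that $\sum_t y_{t,h}$ measures the variance in estimating the total loss of $h$.

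**Lemma 1** *$\|A\|^2=\inf_y\max_h\sum_t y_{t,h}$, where $y$ ranges over plans for $A$.*

**Proof:** For a finite plan, Cauchy–Schwarz gives $(Ax)_t^2\le\sum_h y_{t,h}x_h^2$. Summing over $t$ proves one inequality.

For the other, take $s>\|A\|^2$ and $v=\sum_{j\ge0}(A^\top A/s)^j\mathbf 1$. Then $v>0$ and $A^\top Av\le sv$ coordinatewise. The array $y_{t,h}=A_{t,h}(Av)_t/v_h$ is a plan whose column sums are at most $s$. □

## 4 Algorithm

Assume $a_{t,h}\le1/2$. We reserve half the budget for $h_t$ and spend the other half on a random set $Q_t$ of exploratory queries.

Running Hedge at the rates of a fixed plan would leave a factor $\sqrt{\log N}$ on the spectral norm. To remove it, we speed up the queries to expert $h$ by an adjustable factor $1/x_h$. This crowds the rounds in which $h$ is expensive, so all rates in round $t$ are divided by a factor $Z_t(x)$. Each expert receives an optimistic score that includes a confidence width proportional to $x_h$ and an allowance for the crowding it will meet. In every round, $x$ is chosen to minimize a soft maximum of these scores.

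---

**Algorithm 1** Forecaster for a set $G$ of experts.

**Require:** $\lambda\ge\max\{1,\log|G|\}$, numbers $w_{t,h}>0$, and shares $\mu_{t,h}\in[0,(4\lambda)^{-5}]$ with $\sum_{h\in G}\mu_{t,h}\le1$.

Set $R=\max\{(\max_h\sum_t w_{t,h})^{1/2},\sqrt{\lambda T},4\lambda\}$, $\ \eta=\lambda/R$, and
$$\nu_{t,h}=\frac{w_{t,h}}{R^2},\qquad M_{h,g}=\sum_s\nu_{s,h}\mu_{s,g},\qquad b_{t,h}=\sum_gM_{h,g}\nu_{t,g},\qquad Z_t(x)=1+\sum_g\frac{\mu_{t,g}}{x_g}.$$

**for** $t=1,\dots,T$ **do**

1. Define the scores
$$u_{t,h}(x)=-\sum_{s<t}\hat\ell_s(h)+Rx_h+R\sum_{s\ge t}\big(4\nu_{s,h}Z_s(x)+b_{s,h}\big).$$
2. Let $x$ attain
$$\Phi_t=\min_{x\in[1/(2\lambda),\infty)^G}\ \frac1\eta\log\sum_{h\in G}e^{\eta u_{t,h}(x)}.$$
3. Propose an expert drawn from $q_t(h)\propto e^{\eta u_{t,h}(x)}$.
4. Request that each $h$ belong to $Q_t$ with probability $p_{t,h}=1/(w_{t,h}x_hZ_t(x))$.
5. Set $\hat\ell_t(h)=\ell_t(h)\mathbf I[h\in Q_t]/p_{t,h}$.

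**end for**

---

The objective in step 2 is convex and coercive, so the minimum is attained. The forecaster needs small shares, so the complete algorithm runs a separate copy for the few experts that often have large ones.

**Trimming.** Take $k$ and $A'$ attaining $\rho=\rho(A)$, and write $a'_{t,h}=(A'_{t,h})^2$. The forecasters are told that the loss is 1 at every trimmed entry, so these entries need no actual query. By Lemma 1, fix a plan $y$ for $A'$ with column sums at most $\rho^2+1$.

**Splitting.** Let $\lambda_1=\max\{1,\log N\}$, $\ \varepsilon=(4\lambda_1)^{-5}$ and $\lambda_2=\log(\varepsilon^{-2})$. Call an entry *large* if $a'_{t,h}/y_{t,h}>\varepsilon$. Call an expert *heavy* if it has more than $\varepsilon T$ large entries, and *light* otherwise. Run one forecaster on the light experts with $\lambda=\lambda_1$, and another on the heavy experts with $\lambda=\lambda_2$, using these inputs.

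| Entry | $w_{t,h}$ | $\mu_{t,h}$ |
|---|---|---|
| $h$ light, entry not large | $24(y_{t,h}+2\lambda_1)$ | $24a'_{t,h}/w_{t,h}$ |
| $h$ light, entry large | $48\lambda_1(y_{t,h}+1)$ | $0$ |
| $h$ heavy | $24(y_{t,h}+(4\lambda_2)^5)$ | $24a'_{t,h}/w_{t,h}$ |

**Playing.** Draw $Q_t$ for both forecasters together, using Lemma 2 below with costs $a'_{t,h}$. Choose $h_t$ from the two proposals by two-armed EXP3 [3]. If one group is empty, follow the other. Query $h_t$ and the untrimmed members of $Q_t$.

## 5 Analysis

The first lemma turns query probabilities into a set that always fits the budget.

**Lemma 2** *Suppose $a_h\in[0,1/2]$, $p_h\in[0,1/4]$ and $\sum_ha_hp_h\le1/8$. There are a random bit $\beta$ and a random set $Q$ of cost at most $1/2$ with $\Pr[h\in Q]=p_h$ and $\bar p_h:=\Pr[h\in Q\mid\beta]\le2p_h$. Moreover, for all $\theta_h\ge0$, which may depend on $\beta$,*
$$\mathbb E\Big[\exp\Big(-\sum_h\theta_h(\mathbf I[h\in Q]-\bar p_h)\Big)\,\Big|\,\beta\Big]\le\exp\Big(\sum_hp_h\theta_h^2\Big).\tag{1}$$

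**Proof:** Sort the experts by decreasing cost. Cut the list into consecutive classes, closing a class as soon as its sum of $2p_h$ reaches $1/2$. Each such sum is at most 1. Independently draw at most one expert from each class, taking $h$ with probability $2p_h$. A fair bit $\beta$ decides whether $Q$ consists of the draw from the first class or the draws from all the other classes.

The first option costs at most $1/2$. The draw from class $j+1$ costs no more than the cheapest member of class $j$, hence at most $4\sum_{h\in\text{class }j}a_hp_h$. So the second option also costs at most $1/2$.

Finally, independence of the classes gives
$$\mathbb E\big[e^{-\sum_{h\in Q}\theta_h}\mid\beta\big]\le\exp\Big(\sum_h\bar p_h(e^{-\theta_h}-1)\Big).$$
Now (1) follows from $e^{-\theta}-1+\theta\le\theta^2/2$. □

The next lemma is the main step. Since $\Phi_{t+1}$ is a minimum, we may bound it at any point $x'$, even one that depends on losses the learner has not seen.

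**Lemma 3** *If the requests of Algorithm 1 are met using Lemma 2, then for every $h^\star\in G$,*
$$\mathbb E\sum_t\langle q_t,\ell_t\rangle-\sum_t\ell_t(h^\star)\le12R.$$

**Proof:** The definitions give
$$\sum_t\nu_{t,h}\le1,\qquad M_{h,g}\le(4\lambda)^{-5},\qquad\sum_tb_{t,h}\le1,\qquad1\le Z_t(x)\le3\lambda.\tag{2}$$
Fix a round $t$, and condition on the past and on $\beta$. Let $x$ be the minimizer, and write
$$p_h=p_{t,h},\qquad\tau_h=\nu_{t,h}Z_t(x),\qquad J_h=\mathbf I[h\in Q_t]-\bar p_h.$$
Then $1/p_h=R^2\tau_hx_h$. Decompose $\hat\ell_t(h)=\bar\ell_h+\xi_h$, where $\bar\ell_h=\ell_t(h)\bar p_h/p_h\in[0,2]$ and $\xi_h=\ell_t(h)J_h/p_h$. We have
$$\mathbb E\xi_h=0,\qquad\xi_h\ge-2,\qquad\mathbb E\xi_h^2\le2R^2\tau_hx_h.$$

*The comparison point.* Call $h$ *free* if $x_h\ge1/\lambda$, and *pinned* otherwise. Set
$$x'_h=\begin{cases}x_h+4\tau_h+\xi_h/R&\text{if }h\text{ is free},\\ x_h&\text{if }h\text{ is pinned}.\end{cases}$$
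Let $h$ be free and put $z=x_h+4\tau_h$. Since $2/R\le1/(2\lambda)\le x_h/2$, we have $x'_h\ge z/2\ge x_h/2$. In particular $x'$ is feasible. The identity $\frac1{z+\zeta}=\frac1z-\frac{\zeta}{z^2}+\frac{\zeta^2}{z^2(z+\zeta)}$, with $\zeta=\xi_h/R$, gives
$$\mathbb E\frac1{x'_h}\le\frac1z+\frac{4\tau_hx_h}{z^3}\le\frac1z+\frac{4\tau_h}{x_hz}=\frac1{x_h}.$$
As a function of $\mathbf I[h\in Q_t]$, the quantity $1/x'_h$ has two values. The value at 1 is smaller by some amount $\gamma_h$. Therefore
$$\frac1{x'_h}-\frac1{x_h}\le-\gamma_hJ_h,\qquad0\le\gamma_h\le\frac4{Rp_hx_h^2}.\tag{3}$$

*The change in one score.* Fix any $h$, and put $m_g=\sum_{s>t}\nu_{s,h}\mu_{s,g}\le M_{h,g}$. The increment $\Delta_h=u_{t+1,h}(x')-u_{t,h}(x)$ equals
$$-\hat\ell_t(h)+R(x'_h-x_h)-4R\tau_h-Rb_{t,h}+4R\sum_gm_g\Big(\frac1{x'_g}-\frac1{x_g}\Big).$$
If $h$ is free, the first three terms add up to $-\bar\ell_h$. In either case, (3) gives
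$$\eta\Delta_h\le-\eta\bar\ell_h-\lambda b_{t,h}-4\lambda\tau_h\mathbf I[h\text{ pinned}]-\sum_g\theta_gJ_g.\tag{4}$$
Here $\theta_g=4\lambda m_g\gamma_g$ for free $g$, $\ \theta_h=\eta\ell_t(h)/p_h$ if $h$ is pinned, and all other coefficients are zero.

For free $g$, (2) and (3) imply
$$p_g\theta_g^2\le\frac{256\lambda^2m_g^2\tau_g}{x_g^3}\le768\lambda^6m_g^2\nu_{t,g}\le\lambda M_{h,g}\nu_{t,g}.$$
These terms sum to at most $\lambda b_{t,h}$. If $h$ is pinned, then $p_h\theta_h^2\le\lambda^2\tau_hx_h\le\lambda\tau_h$. Applying (1) to (4), we conclude that
$$\mathbb E\,e^{\eta\Delta_h}\le e^{-\eta\bar\ell_h}.$$

*The potential.* Evaluating the next objective at $x'$ gives $\Phi_{t+1}-\Phi_t\le\eta^{-1}\log\sum_hq_t(h)e^{\eta\Delta_h}$. By Jensen's inequality and Hoeffding's lemma on $[0,2]$, the conditional expectation of this is at most
$$\frac1\eta\log\sum_hq_t(h)e^{-\eta\bar\ell_h}\le-\langle q_t,\bar\ell\rangle+\frac\eta2.$$
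Averaging over $\beta$ yields $\mathbb E_t[\Phi_{t+1}-\Phi_t]\le-\langle q_t,\ell_t\rangle+\eta/2$.

At $x=\mathbf 1$ every $Z_s$ is at most 2, so $\Phi_1\le\lambda/\eta+10R=11R$. Also $\Phi_{T+1}\ge-\sum_t\hat\ell_t(h^\star)$, and the estimates are unbiased. Summing over $t$ and using $\eta T\le R$ proves the lemma. □

**Theorem 2** *If all $a_{t,h}\le1/2$, the algorithm of Section 4 has expected regret $O(\rho(A)+\sqrt{T\log N})$.*

**Proof:** We may assume $T\ge\lambda_1$, since otherwise the trivial bound $T$ suffices.

Each round has at most $1/\varepsilon$ large entries, so there are at most $\varepsilon^{-2}$ heavy experts. The conditions on the shares follow from the table and the definition of a plan. Thus both forecasters have valid inputs.

Each forecaster requests $p_{t,h}\le2\lambda/w_{t,h}\le1/24$. The first and third rows of the table each contribute at most $\sum_h\mu_{t,h}/(24x_hZ_t(x))\le1/24$ to $\sum_ha'_{t,h}p_{t,h}$. The second row contributes at most $\frac1{24}\sum_ha'_{t,h}/y_{t,h}\le1/24$. So Lemma 2 applies, and the queries, including $h_t$, fit the budget.

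A large entry has $y_{t,h}<1/\varepsilon$. Hence $y_{t,h}$ sums to at most $T$ over the large entries of a light expert, and
$$\sum_tw_{t,h}\le24(\rho^2+1)+\begin{cases}96\lambda_1T&\text{if }h\text{ is light},\\24(4\lambda_2)^5T&\text{if }h\text{ is heavy}.\end{cases}$$
Since $\lambda_2=10\log(4\lambda_1)$, we have $\lambda_2^5=O(\lambda_1)$. Both forecasters therefore have $R=O(\rho+\sqrt{T\log N})$.

Replacing trimmed losses by 1 can only increase the loss of a proposal, and it adds at most $k\le\rho$ to the total loss of any expert. By Lemma 3, the forecaster containing the best expert has true regret at most $12R+k$. The proposals do not depend on the choices of EXP3, so EXP3 adds $O(\sqrt T)$. □

## 6 Extensions

**Costs revealed online.** Suppose now, as in [1], that row $t$ of $A$ is announced at the start of round $t$. We let it depend on the losses and on the learner's earlier actions. A plan can then be built greedily.

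**Theorem 3** *If all $a_{t,h}\le1/2$, there is an algorithm for this setting with expected regret $O(\mathbb E[\rho(A)]\log N+\sqrt{T\log N})$.*

**Proof:** First suppose that a bound $r\ge\rho(A)$ is known, with $r>0$. Put $\varphi(y)=\min\{y,r\}/r^2$. In hindsight, take $k$ and $A'$ attaining $\rho(A)$, and a plan for $A'$ with column sums at most $\|A'\|^2+r^2$. Setting its trimmed entries to $\infty$ gives a plan $y^\star$ for $A$ with
$$\sum_t\varphi(y^\star_{t,h})\le k/r+\|A'\|^2/r^2+1\le2\qquad\text{for every }h.$$

The learner chooses a feasible row $y_t$ that minimizes $\Psi_t=\sum_he^{E_{t,h}/5}$, where $E_{t,h}=\sum_{s\le t}\varphi(y_{s,h})$. Compare each choice with $y^\star_t$, and use the superadditivity of $e^z-1$ on $z\ge0$:
$$\Psi_T-N\le\sum_he^{E_{T,h}/5}\sum_t\big(e^{\varphi(y^\star_{t,h})/5}-1\big)\le(e^{2/5}-1)\Psi_T\le\Psi_T/2.$$
Thus $E_{T,h}\le5\log(2N)$ for every $h$.

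If $y_{t,h}\ge r$, set $p_{t,h}=0$ and $\tilde\ell_t(h)=1$. Otherwise set
$$p_{t,h}=\frac1{8(1+y_{t,h})},\qquad\tilde\ell_t(h)=\frac{\ell_t(h)\mathbf I[h\in Q_t]+\eta/2}{p_{t,h}},$$
where $\eta=1/r$. Draw $Q_t$ by Lemma 2, and draw $h_t$ with probability proportional to $\exp(-\eta\sum_{s<t}\tilde\ell_s(h))$. In both cases,
$$\mathbb E_te^{-\eta\tilde\ell_t(h)}\le e^{-\eta\ell_t(h)},\qquad\mathbb E_t\tilde\ell_t(h)-\ell_t(h)\le4/r+4r\varphi(y_{t,h}).$$
The first inequality uses $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Apply Jensen's inequality and Hoeffding's lemma to the logarithm of the total weight, as in Lemma 3. The expected regret against any fixed expert is at most
$$r\log N+\frac T{8r}+\frac{4T}r+20r\log(2N).$$
This is $O(r\log N)$ whenever $r\ge r_0:=\sqrt{T/\log N}$.

To dispense with the known bound, use the least $r\in\{r_0,2r_0,4r_0,\dots\}$ that is at least the trimmed norm of the rows announced so far. Restart whenever $r$ changes. Deleting rows cannot increase $\rho$, and restarts are decided before acting. So the bound above applies to each phase, conditionally on its start. The values of $r$ used sum to at most $2r_0+4\rho(A)$. □

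## 7 Lower Bound

The following bound holds for every schedule, without the half-budget assumption. With Theorem 2, it proves the first part of Theorem 1.

**Theorem 4** *Let $d=\min\{T,\lfloor\log_2N\rfloor\}$. Then $V(A)\ge\max\{\rho(A)/64,\ \sqrt{dT}/4\}$.*

**Proof:** The second bound is the usual full-information one [5]. Label the experts by sign vectors in $\{\pm1\}^d$, using every label, and form $d$ blocks of $n=\lfloor T/d\rfloor$ rounds. In block $j$, an expert labelled $s$ has loss $(1+s_j\zeta_t)/2$, where the $\zeta_t$ are independent fair signs. Any remaining rounds have loss zero. Khintchine's inequality gives regret at least $\frac d2\sqrt{n/2}\ge\sqrt{dT}/4$.

This also proves the first bound unless $r:=\rho(A)/4>4\sqrt T$, which we now assume. Let
$$\mathcal P=\Big\{p\in[0,1]^{T\times N}:\ \sum_ha_{t,h}p_{t,h}\le1\text{ for all }t\Big\}.$$
Lemma 4 below provides a distribution $\pi$ on the experts and numbers $\delta_{t,h}\in[0,1]$ such that
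$$\sum_t\delta_{t,h}=r\ \text{ whenever }\pi_h>0,\qquad\sum_{t,h}\pi_hp_{t,h}\delta_{t,h}^2\le1\ \text{ for all }p\in\mathcal P.\tag{5}$$

Draw $h^\star\sim\pi$. Given $h^\star$, let the losses be independent Bernoulli variables with mean $1/2-\delta_{t,h^\star}/4$ for $h^\star$, and mean $1/2$ for the others. Let $\mathbf P$ be the joint law of $h^\star$ and the history. Let $\mathbf P_0$ be the corresponding law when all means are $1/2$, so that $h^\star$ is independent of the history.

The arrays $\mathbf P_0[h\in S_t]$ and $\mathbf P_0[h_t=h]$ both lie in $\mathcal P$. One observation of $h^\star$ contributes relative entropy $-\frac12\log(1-\delta_{t,h^\star}^2/4)\le\delta_{t,h^\star}^2/4$. By the chain rule and (5),
$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P)\le\frac14\sum_{t,h}\pi_h\mathbf P_0[h\in S_t]\,\delta_{t,h}^2\le\frac14.$$
By Pinsker's inequality, the total variation distance is less than $1/2$.

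Let $W=\sum_t\delta_{t,h^\star}\mathbf I[h_t=h^\star]\in[0,r]$. Cauchy–Schwarz and (5) give
$$\mathbb E_0W=\sum_{t,h}\pi_h\mathbf P_0[h_t=h]\,\delta_{t,h}\le\Big(\sum_{t,h}\pi_h\mathbf P_0[h_t=h]\Big)^{1/2}\le\sqrt T\le r/4.$$
Hence $\mathbb EW\le3r/4$ under $\mathbf P$. The expected regret is at least $(r-\mathbb EW)/4\ge r/16=\rho(A)/64$. □

**Lemma 4** *If $r=\rho(A)/4>0$, there exist $\pi$ and $\delta\in[0,1]^{T\times N}$ satisfying (5).*

**Proof:** The function $\sum_{t,h}\pi_h/(1+rp_{t,h})$ is continuous, convex in $p\in\mathcal P$, and linear in the distribution $\pi$. Let $(p^\star,\pi)$ be a saddle point with value $v$, and put $f_{t,h}=1/(1+rp^\star_{t,h})$. Then $\sum_tf_{t,h}\le v$ for all $h$, with equality when $\pi_h>0$.

We claim that $v>r$. Suppose not, and zero the entries of $A$ where $p^\star_{t,h}<1/r$. These have $f_{t,h}>1/2$, so there are at most $2r$ of them per column. At every other entry, $1/p^\star_{t,h}\le2rf_{t,h}$. Take $y=1/p^\star$ on the retained entries and $y=0$ elsewhere. This is a plan for the trimmed matrix with column sums at most $2r^2$. Lemma 1 gives $\rho(A)\le2r+\sqrt2\,r<4r$, a contradiction.

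First-order optimality of $p^\star$ gives, for every $p\in\mathcal P$,
$$\sum_{t,h}\pi_hp_{t,h}f_{t,h}^2\le\sum_{t,h}\pi_hp^\star_{t,h}f_{t,h}^2\le\frac1r\sum_{t,h}\pi_hf_{t,h}=\frac vr.$$
So $\delta=(r/v)f$ satisfies (5). □

To finish the proof of Theorem 1, we show that the logarithm in Theorem 3 is necessary.

**Theorem 5** *For all large $d$, with $N=2^{16d}$ and $T=d^3$, there are random losses and adaptive costs $a_{t,h}\le1/2$ with the following property. For every learner, $\mathbb E\|A\|\le4d^2$ and the expected regret is at least $d^3/4$. Thus the regret is $\Omega\big((\mathbb E\|A\|+\sqrt{T\log N})\log N\big)$.*

**Proof:** Let $K=d^2$. A uniformly random expert $h^\star$ always has loss 0, and all other losses are independent fair bits. Say that $h$ is *tested* in round $t$ if $h\in S_t$ or $K$ divides $t$.

Start with $L_{1,h}=1$. Each test multiplies this number by $2(1-\ell_t(h))$, until it reaches $\sqrt N$. From then on it stays constant and $h$ is *frozen*. Set $a_{t,h}=KL_{t,h}/N$ for unfrozen $h$, and $a_{t,h}=0$ for frozen $h$. All costs are at most $K/\sqrt N\le1/2$.

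*Regret.* Let $\mathbf P_0$ be the law under which all losses are fair bits. The costs and the learner's choices depend only on earlier test results and the learner's own randomness. While $h$ is unfrozen, $L_{t,h}$ is the likelihood ratio of those results under $h^\star=h$ against $\mathbf P_0$. Therefore
$$\Pr[h^\star\in S_t,\ h^\star\text{ unfrozen}]=\frac1K\,\mathbb E_0\sum_{h\in S_t}a_{t,h}\le\frac1K.$$
In expectation, $h^\star$ is tested at most $T/K+d=2d$ times while unfrozen. Freezing takes $8d$ tests, so it has probability at most $1/4$. Hence $\Pr[h_t=h^\star]\le1/4+1/K\le1/2$, and the expected regret is at least $T/4$.

*Norm.* Condition on $h^\star$. Its column has norm $o(1)$ as $d\to\infty$. Let $\bar A$ consist of the other columns. For $t\le s$, let $j=\lceil s/K\rceil-\lceil t/K\rceil$ be the number of multiples of $K$ in $[t,s)$, and set
$$Y_{t,s}=\frac1N\sum_{h\ne h^\star}L_{t,h}\,\mathbf I[\ell_u(h)=0\text{ at each of these multiples }u].$$
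For distinct $g,h\ne h^\star$, both $L_{t,h}$ and $L_{t,g}L_{t,h}$ are martingales. The indicators are independent of one another and of $L_t$. So the summands are uncorrelated, with mean $2^{-j}$ and second moment at most $\sqrt N$. By Chebyshev's inequality and a union bound, every $Y_{t,s}$ is at most $2^{-j}+T^{-2}$, except with probability $T^6/\sqrt N$.

If $a_{s,h}>0$, then $h$ had loss 0 in every earlier test. Outside the exceptional event, Cauchy–Schwarz therefore gives
$$(\bar A\bar A^\top)_{t,s}\le K\sqrt{Y_{t,s}Y_{s,s}}\le\sqrt2\,K\,(2^{-j/2}+1/T).$$
Every row of this symmetric nonnegative matrix sums to at most $\sqrt2\,K(6K+1)\le9K^2$, so $\|\bar A\|\le3K$. We always have $\|A\|\le\sqrt{TK}\,N^{1/4}$, so the exceptional event contributes $o(1)$ to the expectation. Thus $\mathbb E\|A\|\le3K+o(1)$. □

## 8 Examples

### 8.1 Equal totals, different regrets

Let $N=m^2$, and let $T\ge N^2$ be a multiple of $m$. In the first schedule every relative cost is $1/(2m)$, so $\|A\|^2=Tm/2$.

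In the second, the experts form $m$ groups of size $m$, which take turns being expensive. Members of the current group have relative cost $1/2$, and the others are free. After reordering the rows, $A$ is block diagonal and $\|A\|^2=T/2$.

Both schedules have total relative cost $m/2$ per round and $T/(2m)$ per expert. The bound of [1] is $O(N^{1/4}\sqrt{T\log N})$ for both. By Theorem 1, the first has minimax regret $\Theta(N^{1/4}\sqrt T)$ and the second has $\Theta(\sqrt{T\log N})$. The second attains the full-information rate, although its budget covers only a $2/\sqrt N$ fraction of the total cost in every round.

### 8.2 Experts that take the whole budget

**Theorem 6** *For every $m\ge2$ there is a schedule with $N=m^2+1$, $\ T=m^3$ and $\|A\|\le\sqrt T+1$ for which $V(A)\ge T^{2/3}/4$. Doubling its budgets reduces the minimax regret to $O(\sqrt{T\log T})$.*

**Proof:** Take $m$ groups of $m$ experts, one additional expert, and $m$ blocks of $m^2$ rounds. Group $i$ is *active* in block $i$. Active experts have relative cost 1, and all others have relative cost $1/(NT)$. The active entries form a matrix of norm $m^{3/2}$, and the rest form one of norm at most 1. The claim about doubled budgets now follows from Theorem 2.

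With the original budgets, an active expert can only be queried alone, so it must then be played. Give loss 1 to active experts and loss $1/2$ to inactive ones. If the learner makes at least $m^2/2$ active plays in expectation, its regret against the additional expert is at least $m^2/4$.

Otherwise, one of the $m^2$ grouped experts has probability less than $1/2$ of ever being played while active. Change that expert's active losses to 0. It is now optimal in every round, so the regret is nonnegative on every run. With probability at least $1/2$ the learner never plays it while active, and then the regret is at least $m^2/2$. □

## 9 Conclusion

When no expert takes more than half the budget, the trimmed spectral norm determines the regret of every known cost schedule up to a constant. Adaptive costs revealed online lose a further factor of $\Theta(\log N)$ in the worst case.

We have not optimized the constants or addressed the computation of an optimal trimming. For a known schedule with $T\ge N^2$, no trimming is needed. Two questions remain open: the exact price of a schedule that is fixed in advance but revealed online, and the formula that replaces $\rho(A)$ when experts may cost more than half the budget.
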